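# A Dichotomy for Linear Multiplicative Programming with Prescribed Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui proved that minimizing a product of two positive variables over a polyhedron is NP-hard. We determine which inequalities cause this hardness. Fix a finite list of rational linear inequalities, and admit as constraints only their copies and bounds on variables. The problem is then either polynomially solvable or strongly NP-hard, and the signs of the coefficients decide which. In particular, the single inequality $u\le v+w$ is enough for strong NP-hardness. If only the sign patterns are prescribed, a third case appears. It is solvable in time $L^{O(\log L)}$, where $L$ is the input length, but not in time $L^{o(\log L)}$ under the exponential time hypothesis. The same classifications hold for two related fractional problems.

**Key words:** NP-hard, dichotomy, linear multiplicative programming, fractional programming, sign pattern.

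## 1. Introduction

This paper is concerned with the problems

| (P1) | (P2) | (P3) |
|---|---|---|
| minimize $x_1x_2$ | minimize $x_1-1/x_2$ | maximize $1/x_1+1/x_2$ |
| subject to $A\boldsymbol x\le\boldsymbol b$, | subject to $A\boldsymbol x\le\boldsymbol b$, | subject to $A\boldsymbol x\le\boldsymbol b$. |

The data are rational and have binary length $L$. The variables $x_1,x_2$ are assumed to be positive on the feasible region $\Omega\subseteq\mathbb R^d$. Matsui [15] proved that all three problems are NP-hard, answering a question of Pardalos and Vavasis [18]. We ask which kinds of rows the system must contain for this to be true.

Let $\Gamma$ be a set of rational inequalities $a_1\xi_1+\dots+a_k\xi_k\le b$, where $k\ge1$ and all $a_i\ne0$. A *$\Gamma$-system* consists of rational bounds on variables and of copies of members of $\Gamma$. A copy is obtained by substituting $k$ distinct variables for $\xi_1,\dots,\xi_k$. An inequality has *type* $(p,q)$ if it has $p$ positive and $q$ negative coefficients. Consider three conditions on $\Gamma$:

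- **(A)** every member has $q\le1$;
- **(B)** every member has $p+q\le2$;
- **(C)** every member with $p\ge1$ has $p=1$ and $q\le1$.

We prove the following for each of P1, P2 and P3 on $\Gamma$-systems.

1. If none of the conditions holds, the problem is NP-hard even when all numbers in the input come from a fixed finite set.
2. If one of them holds, the problem is solvable in time $L^{O(\log L)}$. It is polynomially solvable if, in addition, $\Gamma$ is finite.
3. If $\Gamma$ consists of all inequalities of some given types, we determine when the time $L^{O(\log L)}$ can be improved. Here we assume the exponential time hypothesis (ETH) [12], which implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

As in [15], the objective involves two *variables*. Rows introduced to define more general factors count as constraints.

For unrestricted systems, strong NP-hardness follows from [15] by the routine device of expanding coefficients with auxiliary equations. This does not conflict with the approximation schemes for P1 [10, 13], since the gaps are exponentially small. That device is not available for a general $\Gamma$. For example, systems built from $u\le v+w$ have solution sets closed under componentwise maximum, so they cannot express $u=v+w$. We therefore need a reduction that never subtracts one computed quantity from another.

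Chen and Xia [4] recently restricted the feasible region in another way. They proved NP-hardness of quadratic programming with one negative eigenvalue over a simplex. Our type of question goes back to Schaefer [19]. The closest classifications we know are that of Bodirsky, Jonsson and von Oertzen [2], where all linear inequalities are available and nonconvex constraints may be repeated, and that of Kimura and Makino [14] for integer feasibility by sign patterns. We know of no such classification for P1, P2 or P3.

Section 2 prepares the constructions, and Section 3 derives the classification.

## 2. Preliminaries

Following [15], we first obtain hard instances near a parabola and then pass to a hyperbola. Let $T\ge2$ and $0<\varepsilon\le1/(10T^3)$. Introduce coordinates $(t,y)$ by
$$x_1=1+\varepsilon t,\qquad x_2=1-\varepsilon t+\varepsilon^2y. \tag{1}$$
For a function $g:\mathbb R\to\mathbb R$, put
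$$R(g)=\{(x_1,x_2)\mid x_1,x_2\ge1-\varepsilon(T-1),\ y\ge g(t)\}.$$

**LEMMA 2.1.**

*(a) If $g(t)\le t^2-1/4$ for some $|t|\le T-2$, then $x_1x_2<1$ at some point of $R(g)$.*

*(b) If $g(t)\ge t^2+1/4$ for all $|t|\le T$, then $x_1x_2>1$ throughout $R(g)$.*

*Proof.* We have $x_1x_2-1=\varepsilon^2x_1(y-t^2/x_1)$. For $|t|\le T$,
$$|t^2/x_1-t^2|=\varepsilon|t|^3/x_1<1/4.$$
In case (a), take $y=t^2-1/4$. Both coordinates are at least $1-\varepsilon(T-2)-\varepsilon^2/4$, so the point lies in $R(g)$, and its product is less than 1.

In case (b), a point of $R(g)$ with $x_1x_2\le1$ would satisfy $x_1\le1/(1-\varepsilon(T-1))\le1+\varepsilon T$. Then $|t|\le T$, and the two formulas above give $x_1x_2>1$, a contradiction. ■

A *monotone program* is a sequence of instructions
$$v:=\min(v',v'')\qquad\text{or}\qquad v:=\alpha v'+\beta v''+\gamma,$$
where $\alpha,\beta\ge0$ and $\gamma$ are rational. Each of $v',v''$ is $x_1$, $x_2$ or an earlier value. We encode the following NP-complete problem by such a program.

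**PARTITION** [9]

INSTANCE: Positive integers $w_1,\dots,w_n$.

QUESTION: Is $\sum_i\sigma_iw_i=0$ for some $\boldsymbol\sigma\in\{-1,1\}^n$?

The construction approximates a square by repeated folding, an idea found in [1, 21]. Disser and Skutella [6] compare two counters perturbed by the weights of a PARTITION instance, and we do the same. Hrubeš and Yehudayoff [11] study the polygons produced by monotone circuits.

**THEOREM 2.2.** *From an instance of PARTITION one can compute, in polynomial time, numbers $T,\varepsilon$ as above and a monotone program with output $F(x_1,x_2)$ such that $\{F\ge0\}=R(g)$ for some function $g$. This function satisfies the hypothesis of Lemma 2.1(a) if the answer is yes, and that of Lemma 2.1(b) otherwise.*

*Proof.* Put
$$M=1+\sum_iw_i,\quad U_i=4^iM+w_i,\quad U_i'=4^iM,\quad T=\sum_iU'_i,\quad \varepsilon=\frac1{10T^3}.$$
Let $W_i=U_1+\dots+U_i$, with $U_0=W_0=0$, and let $h_i=U_i-W_{i-1}$. Since $W_{i-1}<4^iM/3$, we have $h_i\ge2$ and $U_i\ge2U_{i-1}$. Denote by $S$ the set of signed sums $\pm U_1\pm\dots\pm U_n$.

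Starting with $r_n=t$, define
$$\rho_i=\max(|r_i|,h_i),\qquad r_{i-1}=\rho_i-U_i,\qquad f(t)=\sum_{i=1}^n(2U_i\rho_i-U_i^2).$$
Suppose $|t|\le W_n$. Downward induction gives $|r_i|\le W_i$, so $r_0=0$. As $2U_i\rho_i-U_i^2=\rho_i^2-r_{i-1}^2$, we obtain
$$f(t)-t^2=\sum_{i=1}^n(\rho_i^2-r_i^2),$$
and every term is nonnegative.

If $t\in S$, then by induction each $r_i$ is a signed sum of $U_1,\dots,U_i$. Thus $\rho_i=|r_i|$ for all $i$, and $f(t)=t^2$. Conversely, if $\rho_i=|r_i|$ for all $i$, then $t\in S$.

For $t\notin S$, take the largest $i$ with $|r_i|<h_i$. Then $t$ is a signed sum of $r_i,U_{i+1},\dots,U_n$, and $h_i$ is a signed sum of $U_1,\dots,U_i$. Hence $\operatorname{dist}(t,S)\le h_i-|r_i|$. Also $h_i^2-r_i^2\ge2(h_i-|r_i|)$. Therefore
$$f(t)\ge t^2+2\operatorname{dist}(t,S)\quad(|t|\le W_n),\qquad f(t)=t^2\quad(t\in S). \tag{2}$$

Define $f'$ and $S'$ in the same way from the $U_i'$, and put $g=(f+f'-1)/2$.

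If $\sum\sigma_iw_i=0$, then $t=\sum\sigma_iU_i'$ belongs to $S\cap S'$, so $g(t)=t^2-1/2$. The signs are not all equal, and thus $|t|\le T-2$.

If there are no such signs, no element of $S$ is divisible by $M$, while every element of $S'$ is. So $\operatorname{dist}(t,S)+\operatorname{dist}(t,S')\ge1$ for all $t$. By (2), $g(t)\ge t^2+1/2$ for $|t|\le T$.

It remains to compute $y-f(t)$ by a monotone program. Set
$$Y_i=y-\sum_{j>i}(2U_j\rho_j-U_j^2),\qquad A_i^\pm=Y_i\pm4U_ir_i,\qquad B_i=Y_i-4U_i\rho_i .$$
By (1),
$$A_n^\pm=(x_1+x_2-2)/\varepsilon^2\pm4U_n(x_1-1)/\varepsilon .$$
The coefficients of $x_1,x_2$ are nonnegative, because $4U_n\le1/\varepsilon$. With $\theta_i=U_{i-1}/U_i\in[0,1/2]$, substitution verifies
$$\begin{aligned}
Y_i&=\tfrac12A_i^++\tfrac12A_i^-,\\
B_i&=\min(A_i^+,\ A_i^-,\ Y_i-4U_ih_i),\\
A_{i-1}^\pm&=(\tfrac12\pm\theta_i)Y_i+(\tfrac12\mp\theta_i)B_i+U_i^2\mp4U_{i-1}U_i .
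\end{aligned}$$
These formulas form a monotone program ending with $A_0^+=y-f(t)$. The same applies to $y-f'(t)$, and hence to $y-g(t)$. Let $F$ be the minimum of $y-g(t)$ and the two functions $x_i-1+\varepsilon(T-1)$. All constants have polynomial length. ■

Next, we find out when $\Gamma$ can carry out an addition. We say that $\Gamma$ *defines* a set if that set is a coordinate projection of the solution set of a $\Gamma$-system.

**LEMMA 2.3.** *If $\Gamma$ satisfies none of (A), (B), (C), then it defines $\{(u,v,w)\mid u\le\mu(v+w)\}$ for some rational $\mu>0$. The defining system remains a $\Gamma$-system when $v$ and $w$ are identified.*

*Proof.* Fixing variables at zero lowers either entry of a type as we please. Also, suppose an auxiliary variable occurs positively in one inequality and negatively in another, and nowhere else. Eliminating it leaves a single inequality. In this way an inequality of type $(0,2)$ turns a positive coefficient of another inequality into a negative one. An inequality of type $(2,0)$ does the opposite.

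We first define an inequality of type $(1,2)$. This is immediate if some member has $p\ge1$ and $q\ge2$, so assume that none does. Since (A) fails, type $(0,2)$ is available. Since (C) fails, some member has $p\ge2$.

- Suppose some member has $p\ge2$ and $p+q\ge3$. Then type $(2,1)$ or $(3,0)$ is available, and one or two sign changes give type $(1,2)$.
- Otherwise, type $(2,0)$ is available. A member violating (B) must now have $p=0$, so type $(0,3)$ is available too. One sign change gives type $(1,2)$.

Thus $\Gamma$ defines $u\le\alpha v+\beta w+\gamma$ for some $\alpha,\beta>0$ and $\gamma$. Use it three times:
$$u\le\alpha v'+\beta w'+\gamma,\qquad v'\le\alpha z+\beta v+\gamma,\qquad w'\le\alpha w+\beta z'+\gamma .$$
Fix $z=-\gamma(1+\alpha+\beta)/\alpha^2$ and $z'=0$ by bounds. Eliminating $v'$ and $w'$ leaves $u\le\alpha\beta(v+w)$. No inequality contains both $v$ and $w$. ■

Under (B) or (C), the projection of the feasible region is small. The doubling argument below follows Nelson's treatment of systems with two variables per inequality [17].

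**THEOREM 2.4.** *Let $\Gamma$ satisfy (B) or (C). Consider a feasible $\Gamma$-system with $m$ constraints, including upper and lower bounds on all $d$ variables. Its projection $\Pi$ to the $(x_1,x_2)$-plane has $m^{O(\log m)}$ edges. For a fixed finite $\Gamma$, it has $m^{O(1)}$ edges.*

*Proof.* We may assume that $\Pi$ is two-dimensional.

*Case (B).* Form a digraph whose nodes are the $2d$ *literals* $\pm x_i$. A row with two variables can be written in two ways as $\ell\le\alpha\ell'+\beta$, with literals $\ell,\ell'$ and $\alpha>0$. Each way gives an arc from $\ell$ to $\ell'$. Composing the affine maps along a walk gives a valid inequality of the same form.

Take an edge of $\Pi$ parallel to neither axis. Write its inequality as $\ell_1\le\alpha\ell_2+\beta$, where $\ell_i=\pm x_i$ and $\alpha>0$. We claim that it comes from a path with fewer than $d$ arcs.

Choose $\boldsymbol x$ in the relative interior of the face of $\Omega$ above this edge. Choose a direction $\boldsymbol\delta$ parallel to that face with $\ell_1(\boldsymbol\delta),\ell_2(\boldsymbol\delta)>0$. Let $Z$ be the set of literals reachable from $\ell_1$ through rows tight at $\boldsymbol x$. These rows remain tight along $\boldsymbol\delta$, so $\ell(\boldsymbol\delta)>0$ for all $\ell\in Z$. In particular, $|Z|\le d$.

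Obtain $\boldsymbol\delta'$ from $\boldsymbol\delta$ by setting to zero the coordinates of variables not represented in $Z$. A tight row with all or none of its variables represented stays tight along $\boldsymbol\delta'$. Suppose exactly one of its two variables is represented, by $\ell\in Z$. Then $\ell$ has a negative coefficient in the row, since otherwise an arc would leave $Z$. So this row stays satisfied as well.

Hence $\boldsymbol\delta'$ is a feasible direction at $\boldsymbol x$. It would violate the inequality of the edge unless $\ell_2\in Z$. Thus there is a path of tight rows from $\ell_1$ to $\ell_2$. Its inequality is tight on the whole edge, which proves the claim.

Let $H^K_{\ell\ell'}$ be the minimum of the maps of all walks from $\ell$ to $\ell'$ with at most $K$ arcs. It is $+\infty$ if there is no such walk. Otherwise it is concave, increasing and piecewise linear. Let $N_K$ be the largest number of pieces of these functions. By the claim, $\Pi$ has at most $4+4N_K$ edges for $K=2^{\lceil\log_2d\rceil}$.

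We have $N_1\le2m+1$ and
$$H^{2K}_{\ell\ell'}=\min_{\ell''}\ H^K_{\ell\ell''}\circ H^K_{\ell''\ell'} .$$
Numbers of pieces at most add under composition of increasing functions, and under minima of concave functions. Therefore $N_{2K}\le4dN_K$, which gives the first bound. If $\Gamma$ is finite, each slope is a product of fewer than $2d$ factors from a set of size at most $2|\Gamma|$. Then $N_K\le(2d)^{2|\Gamma|}$.

*Case (C).* Let $\Omega_0$ be the polytope given by the bounds and the rows with $p=1$. By Case (B), each of its planar coordinate projections is described by at most $N$ inequalities, where $N$ obeys the asserted bounds. Let $\Pi_0$ be its projection to $(x_1,x_2)$.

Fourier–Motzkin elimination preserves the property of having at most two variables per row. So the projection of $\Omega_0$ to $(x_1,x_2,x_j)$ is determined by its three planar projections. It follows that the largest value $u_j(x_1,x_2)$ of $x_j$ above a point of $\Pi_0$ is a minimum of at most $2N$ affine functions.

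The polytope $\Omega_0$ is closed under componentwise maximum, so it contains $(x_1,x_2,u_3,\dots,u_d)$. The remaining rows have no positive coefficient. They can therefore be satisfied above $(x_1,x_2)$ exactly when this point satisfies them.

After substitution of the $u_j$, the left side of each remaining row is a convex function of $(x_1,x_2)$. It is affine on each cell of an arrangement of $O(dN^2)$ lines, so it is a maximum of $O(d^2N^4)$ affine functions. Thus $\Pi$ has $O(md^2N^4)$ edges. ■

Our last construction will show that the logarithm in the exponent is needed. It adapts the parametric shortest path constructions of Carstensen [3] and of Mulmuley and Shah [16]. A recursion with three copies, one of them reversed, appears in [8]. We choose the weights so that the relevant paths lie exactly on a parabola.

Fix $k\ge1$, and put $r=2^k$, $P=3^kr$ and $\Lambda=40P$. For $j\le k$ and nonempty sets $D_1,\dots,D_j\subseteq\{0,\dots,r-1\}$, write
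$$S_j=\Big\{\sum_{i=1}^jc_i\Lambda^{j-i}\ \Big|\ c_i\in D_i\Big\}.$$

**LEMMA 2.5.** *In time $2^{O(k)}$ one can construct an acyclic digraph with a source, a sink and two rational weights on each arc, with the following properties.*

*(i) The total weights $(a,b)$ of any source–sink path either equal $(s,s^2)$ for some $s\in S_j$, or satisfy $b\ge a^2+1$.*

*(ii) Every pair $(s,s^2)$ with $s\in S_j$ occurs.*

*Proof.* We define layered digraphs $G_j(v)$ for $|v|\le1$. Each layer is a copy of $\mathbb Z$, whose elements we call positions. The graph $G_0(v)$ is a single layer, and $S_0=\{0\}$. The graph $G_j(v)$ is the concatenation of

1. $G_{j-1}(3v/\Lambda)$;
2. $G_{j-1}(-6/\Lambda)$ with all arcs reversed;
3. arcs $q\to q+c$ with weights $(c,\ c^2+vcq)$, for $q\in\mathbb Z$ and $c\in D_j$;
4. $G_{j-1}(6/\Lambda)$.

In the three copies, the first weights are multiplied by $\Lambda/3$ and the second weights by $\Lambda^2/3$.

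Define $\nu_0(0)=0$ and $\nu_j(\Lambda s+c)=\nu_{j-1}(s)+c$. Consider a path through all layers of $G_j(v)$ that starts at position $p$ and has weights $(a,b)$. Its *excess* is $e=b-a^2-vap$. We call it *proper* if $a\in S_j$, $e=0$ and it ends at $p+\nu_j(a)$.

We prove two statements by induction. First, a proper path exists for every $p$ and every $a\in S_j$. Second, a path with all positions in $[-P,P]$ is proper or has $e\ge1$. Both are clear for $j=0$.

Let the path use the arc $q\to q+c$ in part 3. Read its portions in the three copies in their original directions. They start at $p$, $q$ and $q+c$. Let $a_i$ and $e_i$ be their first weights and excesses before scaling. Put
$$\eta_i=a_i-\frac{a_1+a_2+a_3}{3},\qquad E=\sum_{i=1}^3(\eta_i^2+e_i).$$
Expanding the square gives
$$e=\frac{\Lambda^2}{3}E+\Lambda\big(v\eta_1p-2\eta_2q+2\eta_3(q+c)\big)+vc(q-p). \tag{3}$$

If all three portions are proper with the same first weight $s$, then $q=p$ and the path is proper with $a=\Lambda s+c$. Such portions can always be chosen, which proves the first statement.

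For any other path with positions in $[-P,P]$, either some $e_i\ge1$, or the $a_i$ are integers that are not all equal. Hence $E\ge1/2$ and $|\eta_i|\le\sqrt E\le2E$. By (3),
$$e\ge E\,(\Lambda^2/3-10\Lambda P-4P^2)\ge1 .$$

Finally, keep the part of $G_j(0)$ reachable from position 0 of the first layer. Join its last layer to a sink by arcs of weight zero. Before this last step, a path has fewer than $3^j$ arcs, and each changes the position by less than $r$. So all positions lie in $[-P,P]$. The graph has $2^{O(k)}$ arcs, and the weights have length polynomial in $k$. ■

## 3. Main Results

We begin with the hardness of P1.

**THEOREM 3.1.** *Suppose that $\Gamma$ satisfies none of (A), (B), (C). Then it is NP-hard to decide whether the optimal value of P1 on a $\Gamma$-system is at most 1. This holds even if all entries of $A$ and $\boldsymbol b$ belong to a finite set depending only on $\Gamma$. For $\Gamma=\{u\le v+w\}$, the set $\{-1,0,1\}$ suffices.*

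*Proof.* Take the monotone program of Theorem 2.2, with successive values $v_1,\dots,v_s=F$. Let $D$ be a common denominator of its constants.

We first compute the values $D^jv_j$ from the inputs $x_1,x_2,0,1,-1$, using only addition and minimum. After this scaling, each instruction requires only nonnegative integer multiples of inputs and of earlier scaled values. The multipliers have polynomial length, so repeated doubling produces these multiples. We obtain a circuit of polynomial size that computes $D^sF$.

Arrange the circuit in layers, with the inputs in layer 0. A value $v$, including the value 0, is passed to the next layer as $v+0$. Each node of layer $l\ge1$ is then the minimum of one or two sums $v'+v''$ of nodes of layer $l-1$. The size remains polynomial.

Introduce a variable $z_v$ for each node $v$. In layer 0 these are $x_1$, $x_2$ and three variables fixed at $0,1,-1$. For each sum $v'+v''$ occurring at a node $v$, use Lemma 2.3 to impose
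$$z_v\le\mu(z_{v'}+z_{v''}).$$
Require the variable of the output node to be nonnegative.

By induction on the layer $l$, the inequalities force $z_v$ to be at most $\mu^l$ times the value of $v$. All these upper limits can be attained simultaneously. Hence the projection of the feasible region is $\{F\ge0\}=R(g)$, on which $x_1,x_2>0$. By Lemma 2.1, the optimal value is at most 1 exactly when the answer to PARTITION is yes.

The only numbers used are $0,\pm1$ and those of the fixed system in Lemma 2.3. For $\Gamma=\{u\le v+w\}$, that system has $\alpha=\beta=1$ and $\gamma=0$. ■

We pass to the fractional problems by the transformations of [15]. For $x_1,x_2>0$,
$$x_1x_2\le1\iff x_1-\frac1{x_2}\le0\iff\frac1{x_1+1}+\frac1{x_2+1}\ge1. \tag{4}$$
For P2, we keep the system just constructed. For P3, we apply the same construction to $F(x_1-1,x_2-1)$, which also has a monotone program. This proves the next theorem.

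**THEOREM 3.2.** *If $\Gamma$ satisfies none of (A), (B), (C), then P2 and P3 are NP-hard on $\Gamma$-systems whose entries belong to a finite set depending only on $\Gamma$.*

We now turn to the remaining sets $\Gamma$.

**THEOREM 3.3.** *If $\Gamma$ satisfies (A), then P1, P2 and P3 on $\Gamma$-systems are polynomially solvable. If $\Gamma$ satisfies (B) or (C), they are solvable in time $L^{O(\log L)}$, and in polynomial time when $\Gamma$ is fixed and finite.*

*Proof.* A nonempty rational polyhedron is the sum of its recession cone and the convex hull of points of polynomial length [20]. Since $x_1,x_2>0$ on $\Omega$, recession directions have nonnegative first and second coordinates. Increasing these coordinates improves none of the three objectives. So we may add bounds of polynomial length on all variables.

Under (A), the set $\Omega$ is closed under componentwise minimum (compare [5]). Indeed, given two feasible points and a row, choose the point that is smaller in the variable with negative coefficient, if there is one. The left side of the row at the componentwise minimum is at most its value at that point. Hence a minimizer of $x_1+x_2$ minimizes both variables, and one linear program solves all three problems.

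In the other cases, note that the objective of P1 is quasiconcave, that of P2 is concave, and that of P3 is convex. So an optimum occurs at a vertex of $\Pi$. The method of Eisner and Severance [7] lists the $N$ vertices of such a projection by solving $O(N)$ linear programs of polynomial size. It repeatedly optimizes in the direction normal to a segment joining two known vertices. Theorem 2.4 bounds $N$. ■

Theorems 3.1–3.3 give the dichotomy.

**COROLLARY 3.4.** *Let $\Gamma$ be finite. On $\Gamma$-systems, each of P1, P2 and P3 is polynomially solvable if (A), (B) or (C) holds, and is strongly NP-hard otherwise.*

Lastly, we show that finiteness matters under ETH.

**THEOREM 3.5.** *Let $\Gamma$ consist of all rational inequalities of types $(1,1)$ and $(0,2)$. Under ETH, none of P1, P2, P3 on $\Gamma$-systems is solvable in time $L^{o(\log L)}$.*

*Proof.* Take a 3-SAT formula with $k^2$ variables and no repeated or tautological clauses. Divide the variables into $k$ groups of size $k$. An assignment is then a sequence of digits $c_1,\dots,c_k\in\{0,\dots,r-1\}$. Represent it by the point $2\sum_ic_i\Lambda^{k-i}$. Let $Z$ be the set of these points, and put $T=2+\max Z$.

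Consider a graph from Lemma 2.5, together with numbers $c_0$ and $0<\rho\le\kappa$. To a path with weights $(a,b)$, assign the affine function
$$\begin{aligned}
&\rho^2-c_0^2+2c_0t+2\kappa a(t-c_0)-\kappa^2b\\
&\qquad=t^2+\rho^2-(t-c_0-\kappa a)^2-\kappa^2(b-a^2).
\end{aligned}\tag{5}$$
After one initial arc is added, this is a sum of affine functions attached to the arcs of the path. The paths with $b\ge a^2+1$ give functions that are everywhere at most $t^2$. The others give exactly the secants of the parabola over the intervals with radius $\rho$ and centres $c_0+\kappa s$, $s\in S_j$.

We use the following graphs.

- For each clause, the falsifying assignments form a product $D_1\times\dots\times D_k$. Take its graph with $\kappa=\rho=2$ and $c_0=0$.
- For each $j=1,\dots,k$, take $D_j=\{0,\dots,r-2\}$ and leave the earlier digits unrestricted. Put $\kappa=2\Lambda^{k-j}$, $\tau=2(r-1)\sum_{0\le i<k-j}\Lambda^i$, $c_0=(\kappa+\tau)/2$ and $\rho=(\kappa-\tau)/2$. The intervals are $[\kappa s+\tau,\kappa(s+1)]$. As $j$ varies, they are exactly the intervals between consecutive points of $Z$.
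- Two single arcs carry the secants over $[-T-1,0]$ and $[\max Z,T+1]$.

Join these graphs in parallel. Write $\lambda_e$ for the function on arc $e$, and let $f(t)$ be the maximum of $\sum\lambda_e(t)$ over all source–sink paths.

The secant over $[z,z']$ equals $t^2+(t-z)(z'-t)$. The point of a satisfying assignment is interior to none of our intervals, so $f(t)\le t^2$ there.

If the formula is unsatisfiable, then $f(t)\ge t^2+1$ for all $|t|\le T$. A secant from a clause shows this when $t$ is within distance 1 of $Z$. Otherwise, one of the remaining intervals contains $t$ at distance more than 1 from both its ends.

Let the integer $C\ge T$ bound the number of arcs and the absolute values of the coefficients of all $\lambda_e$. Put $\varepsilon=1/(10C^5)$. With a variable $z_u$ for each node, impose
$$\begin{aligned}
z_{\rm source}&\le(x_1-1)/\varepsilon,\\
z_v&\le z_u-\varepsilon\lambda_e(z_u)\qquad\text{for each arc }e=(u,v),\\
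(1-x_2)/\varepsilon&\le z_{\rm sink}+\varepsilon/2,\\
x_1,x_2&\ge1-\varepsilon(T-1).
\end{aligned}\tag{6}$$
Each map $z\mapsto z-\varepsilon\lambda_e(z)$ is increasing. So (6) is a $\Gamma$-system. Moreover, the largest value of $z_{\rm sink}$ allowed by the first two lines is the minimum, over all paths, of the composed map applied to $t=(x_1-1)/\varepsilon$. Write this value as $t-\varepsilon\tilde f(t)$.

Let $|t|\le T$. While the current value on a path is within distance 1 of $t$, one arc changes it by at most $\varepsilon C(T+2)\le2\varepsilon C^2$. Hence it always stays within $2\varepsilon C^3<1$ of $t$. It follows that
$$|\tilde f(t)-f(t)|\le2\varepsilon C^5<1/4 .$$

By (1), $(1-x_2)/\varepsilon=t-\varepsilon y$. So the projection of (6) is $R(\tilde f-1/2)$. By Lemma 2.1, the optimal value of P1 is at most 1 exactly when the formula is satisfiable. The equivalences (4) give the same conclusion for P2 and, after a translation, for P3.

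The construction takes time $2^{O(k)}$, so $L=2^{O(k)}$. An algorithm with running time $L^{o(\log L)}$ would therefore decide the formula in time $2^{o(k^2)}$, contrary to ETH. ■

**COROLLARY 3.6.** *Let $\Gamma$ consist of all rational inequalities whose types belong to a given set. For each of P1, P2 and P3 on $\Gamma$-systems, the following hold.*

1. *If (A) holds, or if every member with at least two variables has $p=0$, the problem is polynomially solvable.*
2. *If case 1 does not apply but (B) or (C) holds, the problem is solvable in time $L^{O(\log L)}$. Under ETH, it is not solvable in time $L^{o(\log L)}$.*
3. *In all other cases, the problem is strongly NP-hard.*

*Proof.* For the second alternative in case 1, add bounds as in Theorem 3.3. Set each of $x_3,\dots,x_d$ to the largest value permitted by its one-variable constraints. This leaves an explicitly given polygon, whose vertices can be inspected.

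In case 2, the failure of (A) supplies a type $(0,q)$ with $q\ge2$. Hence $\Gamma$ defines every inequality of type $(0,2)$. The failure of the other alternative supplies type $(1,1)$ or $(2,0)$. In the latter event, $u\le\alpha v+\beta$ with $\alpha>0$ is defined by $u+z\le\beta$ and $-z-\alpha v\le0$. So Theorem 3.5 applies.

The remaining assertions are Theorems 3.1–3.3. ■
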